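# A SHORT PROOF OF PANG'S EQUIVALENCE THEOREM FOR CONVEX QUADRATIC PROGRAMS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Pang showed that, for a convex quadratic program with bounded feasible set, the simplicial decomposition algorithm of Von Hohenbalken and the symmetric simplex method of Van de Panne and Whinston, run on the extreme-point formulation, visit the same feasible vectors. We give a short, self-contained proof: in every minor cycle, both algorithms move along the same line. The Hessian may be singular and the program degenerate. Ties are to be broken alike, and basic variables at level zero are removed, as in Pang's treatment of degeneracy. An example shows that this convention cannot simply be omitted.

**Key Words.** Convex quadratic programming, principal pivoting, simplicial decomposition, degeneracy.

## 1. INTRODUCTION

Consider the program

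$$\text{minimize } f(x)=c^Tx+\tfrac12x^TCx\quad\text{subject to } x\in X, \tag{1}$$

where $C$ is symmetric positive semi-definite and $X$ is a nonempty polytope. Von Hohenbalken's algorithm (Refs. 1 and 2) solves it by minimizing $f$ on affine hulls of extreme points of $X$. The method of Van de Panne and Whinston (Ref. 3) pivots in a Kuhn-Tucker system. Pang (Ref. 4, Theorem 4.1) proved that the two generate the same feasible vectors when the variables of the pivoting method are the weights of the extreme points.

The least-distance case, which is also the subject of Wolfe's algorithm (Ref. 5), is due to Cottle and Djang (Ref. 6). Best (Ref. 7) later showed that the Van de Panne-Whinston method and the methods of Fletcher, Gill-Murray and Best-Ritter are instances of a single algorithm. For the theorem considered here, Pang's is the only proof that we know.

That proof treats the three kinds of pivot separately. In-pivots are matched by block elimination (his Lemma 4.2). Out-pivots are matched by computing a second ratio test and rescaling it into the first (Lemma 4.3). Exchange pivots are identified by a theorem resting on the nonsingularity of all smaller basis matrices (Theorem 3.1 and Lemma 3.2).

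The proof below uses one observation for all three. The weight vectors at which the basic partial derivatives of the objective agree form a line. The pivoting method travels on this line by construction. The current point and the target of Von Hohenbalken's algorithm lie on it too, so that algorithm travels on it as well. Both algorithms therefore reach the same point *before* the kind of pivot is decided. No second ratio test, no lemma on all smaller bases, and no general theory of either algorithm is needed. The argument also covers successive out-pivots, whereas the computation in Pang's Lemma 4.3 starts from the basic solution, which in general is the current point only in the first minor cycle.

The ingredients are not new. The line appears in parametric form as equation (18a) of Ref. 4. Its one-dimensionality, and the expression of pivot entries as quadratic forms, are standard in active-set methods (see Ref. 8, Propositions 2.2 and 2.3). Comparing algorithms through the subproblems they solve is the theme of Ref. 7. What is offered here is the shorter route from these facts to the theorem.

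Section 2 states the pivoting method, Section 3 proves two small lemmas, and Section 4 proves the equivalence. The Appendix, which the proof does not use, examines the degeneracy convention.

## 2. THE SYMMETRIC SIMPLEX METHOD ON THE IMPLICIT FORMULATION

Let the columns $P_i$ of $P$ be the extreme points of $X$, and put $q=P^Tc$ and $G=P^TCP$. The implicit formulation of (1) is

$$\text{minimize } F(w)=f(Pw)=q^Tw+\tfrac12w^TGw\quad\text{subject to } e^Tw=1,\ w\ge0. \tag{2}$$

Here $e$ is the vector of ones, and $e^i$ will denote the $i$-th unit vector. The gradient $g(w)=q+Gw$ has components $g_i(w)=P_i^T\nabla f(Pw)$. Components of a vector that are not specified are zero. The basis matrix of a nonempty index set $\alpha$ is

$$B(\alpha)=\begin{pmatrix}G_{\alpha\alpha}&e_\alpha\\-e_\alpha^T&0\end{pmatrix}.$$

**Algorithm I** (Van de Panne-Whinston, as specialized in Ref. 4).

*Step 0* (Initialization) Take an extreme point $P_1$ minimizing $c^Tx$ on $X$, and set $\alpha=\{1\}$.

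*Step 1* (Major Cycle) Solve

$$B(\alpha)\binom{\eta_\alpha}{\rho}=-\binom{q_\alpha}{1}. \tag{3}$$

Choose an extreme point $P_t$ minimizing $v^T\nabla f(P\eta)$ over $v\in X$. Stop if $g_t(\eta)+\rho\ge0$.

*Step 2* (Minor Cycle) With $\eta,\rho$ given by (3) for the current $\alpha$, set $d_t=1$ and solve

$$B(\alpha)\binom{d_\alpha}{h}=-\binom{G_{\alpha t}}{-1}. \tag{4}$$

Put $r=g_t(\eta)+\rho$ and $\gamma=(Gd)_t+h$, and let

$$\theta^1=\min\{-\eta_i/d_i: i\in\alpha,\ d_i<0\},\qquad 
\theta^2=\begin{cases}-r/\gamma&\text{if }\gamma>0,\\ \infty&\text{otherwise.}\end{cases}$$

The next feasible vector is $Pw^+$, where $w^+=\eta+\theta d$ and $\theta=\min\{\theta^1,\theta^2\}$.

*Step 3* (In-Pivot) If $\theta^2<\theta^1$ and $w^+_\alpha>0$, add $t$ to $\alpha$ and go to Step 1.

*Step 4* (Exchange Pivot or Out-Pivot) Choose $s\in\alpha$ with $w^+_s=0$, and solve

$$B(\alpha)\binom{z_\alpha}{k}=\binom{e^s_\alpha}{0}. \tag{5}$$

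If $z_s=0$, replace $s$ by $t$ in $\alpha$ and go to Step 1 (exchange pivot). Otherwise delete $s$ from $\alpha$ and go to Step 2 (out-pivot).

*Remarks.* 1. Since $e_\alpha^Td_\alpha=-1$, the ratio $\theta^1$ is finite, and no test for unboundedness is needed.

2. Steps 6 and 7 of Pang's listing test only $\theta^2<\theta^1$ and take for $s$ a minimizing index in $\theta^1$. In the proof of his Corollary 3.3, following Ref. 6, he adds that basic variables at level zero are removed by out-pivots, so that in-pivots are nondegenerate. Steps 3 and 4 above include this convention. The Appendix shows that it has no effect if there are no ties in $\theta^1$, or if ties are broken by a suitable rule.

## 3. THE PIVOTS

Fix a nonempty $\alpha$ and an index $t\notin\alpha$. Define

$$A=\{w: e^Tw=1,\ w_i=0\text{ for }i\notin\alpha\cup\{t\}\},$$

$$\ell=\{w\in A: g_i(w)\text{ is the same for all }i\in\alpha\}.$$

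For $w\in\ell$, let $u(w)=g_t(w)-g_i(w)$, where $i\in\alpha$. As $F$ is convex, the Lagrange conditions characterize its minimizers on affine sets. Thus:

- **(L1)** A point $w\in A$ minimizes $F$ among the points of $A$ with the same $t$-th component if and only if $w\in\ell$.
- **(L2)** A point $w\in A$ minimizes $F$ on $A$ if and only if $w\in\ell$ and $u(w)=0$.

**Lemma 3.1.** If $B(\alpha)$ is nonsingular, then $\ell$ is the line of points $w(\tau)=\eta+\tau d$, where $\tau$ is the $t$-th component. Moreover $u(w(\tau))=r+\gamma\tau$ and $\gamma\ge0$.

*Proof.* Write $\tau=w_t$, and let $-\lambda$ be the common value of the $g_i(w)$, $i\in\alpha$. The equations defining $\ell$ become

$$B(\alpha)\binom{w_\alpha}{\lambda}=-\binom{q_\alpha}{1}-\tau\binom{G_{\alpha t}}{-1}.$$

By (3) and (4), their only solution is $w=\eta+\tau d$, $\lambda=\rho+\tau h$. Then $u=g_t(w)+\lambda=r+\gamma\tau$. Finally, $Gd+he$ vanishes on $\alpha$ and $e^Td=0$, so $\gamma=d^T(Gd+he)=d^TGd\ge0$. Q.E.D.

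**Lemma 3.2.** Let $B(\alpha)$ be nonsingular and $s\in\alpha$. Then $z_s=0$ in (5) if and only if $\alpha=\{s\}$. If $z_s\ne0$, then $B(\alpha\setminus\{s\})$ is nonsingular.

*Proof.* System (5) says that $e^Tz=0$ and $(Gz)_\alpha+ke_\alpha=e^s_\alpha$. Hence $z_s=z^TGz$. If this vanishes, then $Gz=0$ by semi-definiteness, so $e^s_\alpha=ke_\alpha$ and $\alpha=\{s\}$. Conversely, if $\alpha=\{s\}$, then $z_s=e^Tz=0$. The last assertion is Cramer's rule: $\det B(\alpha\setminus\{s\})=z_s\det B(\alpha)$. Q.E.D.

## 4. THE EQUIVALENCE

The second algorithm is that of Section 5 of Ref. 4, with its affine basis recorded by an index set.

**Algorithm II** (Von Hohenbalken).

*Step 0* (Initialization) Take $P_1$ as in Algorithm I. Set $\alpha=\{1\}$ and $x=P_1$.

*Step 1* (Major Cycle) Choose an extreme point $P_t$ minimizing $v^T\nabla f(x)$ over $v\in X$. Stop if $(P_t-x)^T\nabla f(x)=0$. Otherwise let $M_0$ be the affine hull of the $P_i$, $i\in\alpha$.

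*Step 2* (Minor Cycle) Let $M$ and $S$ be the affine and convex hulls of the $P_i$, $i\in\alpha\cup\{t\}$. The target $y$ is a minimizer of $f$ on $M$, if there is one. If there is none, $y$ minimizes $f$ on the manifold $M'$ through $P_t$ parallel to $M\cap M_0$. The next feasible vector, which replaces $x$, is the last point in $S$ of the segment from $x$ to $y$.

*Step 3* (In-Pivot) If $y$ minimizes $f$ on $M$ and all its barycentric coordinates are positive, add $t$ to $\alpha$ and go to Step 1.

*Step 4* (Exchange Pivot or Out-Pivot) Choose $s\in\alpha$ for which the barycentric coordinate of $x$ is zero. If $\alpha=\{s\}$, set $\alpha=\{t\}$ and go to Step 1 (exchange pivot). Otherwise delete $s$ from $\alpha$ and go to Step 2 (out-pivot).

**Theorem 4.1** (Pang). Let $C$ be symmetric positive semi-definite and $X$ a nonempty polytope. Started at the same extreme point, Algorithms I and II have the same choices of $t$ and $s$ at every stage. If they choose alike, they perform the same pivots, generate the same sequence of feasible vectors, and stop together.

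*Proof.* We show by induction that the algorithms reach Steps 1 and 2 together, with the same $\alpha$, with $B(\alpha)$ nonsingular, and with the following properties.

**(A)** At Step 1, the $P_i$, $i\in\alpha$, are affinely independent, and $x=P\eta$ with $\eta\ge0$.

**(B)** At Step 2, the index $t$ is the same, the $P_i$, $i\in\alpha\cup\{t\}$, are affinely independent, and $x=Pw$ for some $w\ge0$ on $\ell$ such that

$$u(w)<0,\quad\text{or else}\quad w_t>0\text{ and }w\text{ is the only minimizer of }F\text{ on }A. \tag{6}$$

If $\alpha=\{i\}$, then $\det B(\alpha)=1$ and $\eta=e^i$. So the assertion holds at the start.

*Entering a major cycle.* Assume (A). Both algorithms solve the same linear program. By (3), its objective $v^T\nabla f(x)$ equals $-\rho$ at each $P_i$, $i\in\alpha$, and hence on their affine hull $M_0$, which contains $x$. Therefore

$$r=g_t(\eta)+\rho=(P_t-x)^T\nabla f(x)\le0,$$

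and both algorithms stop exactly when $r=0$. If $r<0$, then $P_t\notin M_0$, and (B) holds with $w=\eta$. Since $\alpha$ only shrinks during the major cycle, $M\cap M_0$ is always the affine hull of the current $P_i$, $i\in\alpha$. Thus $M'$ is the image under $P$ of the points of $A$ with $t$-th component $1$.

*The move.* Assume (B). Then $P$ maps $A$ one-to-one onto $M$, and the weights are the barycentric coordinates. By Lemma 3.1, $w=w(\tau_0)$ with $\tau_0=w_t\ge0$. For $\tau\ge\tau_0$, the definition of $\theta^1$ gives

$$Pw(\tau)\in S\iff w(\tau)\ge0\iff\tau\le\theta^1. \tag{7}$$

In particular $\tau_0\le\theta^1\le1$, the last inequality holding because the weights sum to one.

The target lies on the same line:

- If $\gamma>0$, then by (L2) the only minimizer of $F$ on $A$ is $w(\theta^2)$, so $y=Pw(\theta^2)$. Since $u(w(\tau))=\gamma(\tau-\theta^2)$, condition (6) gives $\theta^2\ge\tau_0$ and $\theta^2>0$.
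- If $\gamma=0$, then $u$ is constant on $\ell$. It is negative by (6), since the value zero would make every point of $\ell$ a minimizer. So $f$ has no minimizer on $M$, and $y=Pw(1)$ by (L1).

Algorithm II therefore moves along $\ell$ from $\tau_0$ up towards $\theta^2$, or towards $1\ge\theta^1$ if $\theta^2=\infty$. By (7), it arrives at $Pw(\theta)=Pw^+$, which is the vector generated by Algorithm I. Moreover $w^+\ge0$, and $w^+$ satisfies (6): by the first alternative if $\theta<\theta^2$, and by the second if $\theta=\theta^2$.

*The pivot.* Algorithm II makes an in-pivot exactly when $\theta^2$ is finite and $w(\theta^2)$ is positive on $\alpha$, its $t$-th component $\theta^2$ being positive already. Positivity on $\alpha$ forces $\theta^2<\theta^1$, so this is the test of Algorithm I. If the test fails, some $s\in\alpha$ has $w_s^+=0$, and both algorithms choose among these indices. By Lemma 3.2, both then make an exchange pivot if $\alpha=\{s\}$ and an out-pivot otherwise.

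It remains to restore the induction hypothesis.

- After an in-pivot, (3) is the Lagrange system for minimizing $F$ on the set $A$ just used. It has exactly one solution, with $\eta=w^+$. So its matrix is nonsingular and (A) holds.
- After an exchange pivot, $\alpha=\{t\}$ and $w^+=e^t$, so (A) holds as at the start.
- After an out-pivot, $B(\alpha)$ is nonsingular by Lemma 3.2. The set $A$ has shrunk but still contains $w^+$, and the remaining $g_i(w^+)$ are still equal. So $w^+$ lies on the new line, with the same value of $u$, and it still satisfies (6). Thus (B) holds. Q.E.D.

## 5. APPENDIX

Let Algorithm I′ be Algorithm I without the convention of Remark 2. It makes an in-pivot whenever $\theta^2<\theta^1$, and otherwise takes for $s$ a minimizing index in $\theta^1$. Theorem 4.1 applies to any run of I′ in which no in-pivot leaves a basic variable at zero. For other runs its conclusion can fail.

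**Example.** On $X=\{x\in R^4: x\ge0,\ e^Tx\le100\}$, with extreme points $P_0=0$ and $P_j=100e^j$, minimize

$$f(x)=\tfrac12\left[(2x_1+x_3)^2+(x_1-x_2)^2+(x_2-x_4)^2\right]-90x_1-52x_3-x_4 .$$

Start at $P_0$. (Step 0 selects this point if the program is written in the variables $p-x$, where $p=(100,103,100,105)$, because $\nabla f(p)>0$.) Both algorithms bring in the indices $1,2,3$ and generate

$$(18,0,0,0),\qquad(20,10,0,0),\qquad(0,0,45,0).$$

At the last point, indices 1 and 2 are tied. Let both algorithms drop index 1. On the new line $x_2$ is identically zero, and both move to $(0,0,52,0)$.

Algorithm I′ keeps index 2, brings in index 4, and moves directly to the optimum $(0,1,52,2)$. Algorithm II drops index 2, brings in index 4, and visits $(0,0,52,1)$ before reaching the optimum. The two sequences differ.

On every program, however, ties can be broken so that the convention is never invoked. Write $z^s$ for the vector $z$ in (5). When there is a tie, $\alpha$ has at least two elements, so $z^s_s>0$ by Lemma 3.2 and its proof.

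**Proposition 5.1.** Suppose that Algorithm I′ breaks ties in $\theta^1$ by choosing $s$ with $d_s^2/z^s_s$ least. Then its run is a run of Algorithm I, so Theorem 4.1 applies to it.

*Proof.* We add to the induction of Section 4 the claim that, at Step 2, every $i\in\alpha$ with $w_i=0$ has $d_i<0$. This is vacuous at the start and after an exchange pivot. The claim implies $w(\tau)_\alpha>0$ for $\tau_0\le\tau<\theta^1$. So the in-pivot tests of I and I′ agree, and the claim is again vacuous after an in-pivot.

At an out-pivot, let $i\in\alpha\setminus\{s\}$ have $w^+_i=0$. By the claim, $d_i<0$, so $i$ is tied with $s$. Substitution in (4) shows that the next direction is $d'=d-(d_s/z^s_s)z^s$. By (5), $z^s_i=(z^i)^TGz^s$, and the Cauchy-Schwarz inequality gives

$$z^s_i<(z^i_i\,z^s_s)^{1/2}.$$

The inequality is strict because equality would give $G(z^i-\kappa z^s)=0$ for some $\kappa>0$, and then $e^i-\kappa e^s$ would be constant on $\alpha$. By the choice of $s$,

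$$d'_i<-|d_i|+|d_s|\,(z^i_i/z^s_s)^{1/2}\le0 .$$

So the claim persists. Q.E.D.

## REFERENCES

1. Von Hohenbalken, B., "A Finite Algorithm to Maximize Certain Pseudoconcave Functions on Polytopes", Mathematical Programming 9 (1975) 189-206.

2. Von Hohenbalken, B., "Simplicial Decomposition in Nonlinear Programming Algorithms", Mathematical Programming 13 (1977) 49-68.

3. Van de Panne, C. and Whinston, A., "The Symmetric Formulation of the Simplex Method for Quadratic Programming", Econometrica 37 (1969) 507-527.

4. Pang, J.S., "An Equivalence Between Two Algorithms for Quadratic Programming", Management Sciences Research Report No. 452, Carnegie-Mellon University (December 1979).

5. Wolfe, P., "Finding the Nearest Point in a Polytope", Mathematical Programming 11 (1976) 128-149.

6. Cottle, R.W. and Djang, A., "Algorithmic Equivalence in Quadratic Programming I: A Least-Distance Programming Problem", Report No. 76-26, Department of Operations Research, Stanford University (October 1976). Cited as described in Ref. 4.

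7. Best, M.J., "Equivalence of Some Quadratic Programming Algorithms", Mathematical Programming 30 (1984) 71-87.

8. Forsgren, A., Gill, P.E. and Wong, E., "Primal and Dual Active-Set Methods for Convex Quadratic Programming", Mathematical Programming 159 (2016) 469-508; numbering as in arXiv:1503.08349.
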